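\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{\bf The Oracle Complexity of Worst-Case Generation via Learned Transport Maps}
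\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a learned transport map can reduce the cost of generating worst-case samples in Wasserstein distributionally robust optimization (DRO). A generator may inspect the loss without restriction, retain $S$ bits, and then spend $q$ gradient evaluations on each new input. For every reference distribution in sufficiently high dimension, we prove that its error is at least the covering radius of a lookup table of comparable size times $((\sqrt\kappa-1)/(\sqrt\kappa+1))^q$, up to a factor polynomial in $q$, $\log S$ and the condition number $\kappa$. This factor does not depend on the dimension. Nearest-neighbor lookup followed by an accelerated gradient method therefore uses, to leading order, at most twice as many gradients as any learned generator, warm start or optimizer. For Gaussian data the same holds with no training at all, unless $S$ is exponential in a power of the inverse accuracy. The proof constructs a random periodic perturbation of a quadratic whose minimization is hard under every linear tilt.
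\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) judges a decision by its loss under the least favorable distribution (LFD) near a reference distribution $\bP$. For a fixed decision with loss $\ell:\R^d\to\R$ and a Wasserstein penalty $\lambda>0$, the LFD maximizes $\E_{\Q}[\ell]-\frac\lambda2\mathcal W_2^2(\Q,\bP)$ over $\Q$. For continuous $\bP$, this is equivalent to the transport map problem
\begin{equation}\label{eq:P}\tag{P}
\max_{T\in L^2(\bP)}\ \E_{x\sim\bP}\Big[\ell(T(x))-\frac\lambda2\|T(x)-x\|^2\Big].
\end{equation}
When $\lambda$ exceeds the curvature of $\ell$, the solution $T_\ell$ can be evaluated at any input by solving a strongly concave problem \cite{sinha}. If this problem has condition number $\kappa$, accuracy $\varepsilon$ costs $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ gradients of $\ell$, and the cost is paid again for each input.

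A recent line of work seeks to pay it only once, by learning $T_\ell$ \cite{xu,zzx,cheng}. Zhu, Zhu and Xie \cite{zzx} give convergence guarantees for training the map by Jordan--Kinderlehrer--Otto (JKO) steps, with the aim of replacing per-sample optimization by a forward pass. In their experiments this works well in two dimensions. In $768$ dimensions the learned map is weaker than per-sample optimization, and it is most useful as a warm start. Their theory counts the oracle calls made in training. It leaves open the question on which the approach rests: \emph{after training, how many gradients does a new input still require?} The same question arises for amortized convex conjugates \cite{amos-ot}, learned warm starts \cite{sambharya} and other forms of learning to optimize \cite{gregor,amos}.

Existing lower bounds do not answer it. The classical ones \cite{ny,nesterov,dt} concern an algorithm that meets the function for the first time. They do not survive training: a quadratic, for instance, is determined by $d+1$ gradients. The closest work is that of Pan, Castellano, Shen and Mallada \cite{pan}, who characterize the tradeoff between memory and computation for one scheme, a stored-solution predictor followed by projected gradient descent. That analysis does not exclude a better predictor, a learned preconditioner or a learned optimizer. Memory--query lower bounds such as \cite{marsden,menart} address a different resource, the working memory used while solving one problem.

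In this paper, we prove a lower bound for all such schemes and for every reference distribution. The scheme may keep $S$ bits of arbitrary information about $\ell$, together with the exact answers to $M$ oracle calls. Suppose it makes $q$ further calls on a new input. Let $r$ be the radius at which roughly $M+Sq$ balls cover the desired fraction of $\bP$. Up to factors polynomial in $\kappa$, $q$ and $\log(S+M)$, and in units of the Lipschitz constant of $T_\ell$, Theorem~\ref{thm:main} gives
\[
\text{error}\ \gtrsim\ r\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{q}.
\]
A table of solutions at the centers of the balls, followed by an accelerated method, attains error of order $r(1-1/\sqrt\kappa)^q$. The two exponents differ by a factor of at most two. Thus training can supply a starting point, essentially no better than a stored neighbor, but it cannot supply a rate better than that of Chebyshev iteration.

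The main obstacle is that $\bP$ may be continuous. One can place independent classical hard instances around many separated points. However, the transition zones that keep the function convex then fill almost all of the volume, and typical inputs miss the hard regions. We instead construct a random function that is a bounded perturbation of $\frac12\|y\|^2$ and is equally hard for \emph{every} input. Its Hessian at the solution has an explicit determinantal law, and its spectrum fills the whole admissible interval. Because the perturbation is bounded, independent copies can be joined across thin layers.

Two parts of the argument adapt known techniques. The reduction of adaptive matrix--vector queries to a block Krylov space follows the idea of Chewi et al.\ \cite{chewi}. The removal of stored bits by considering many inputs at once is standard in the study of computation with advice \cite{aaronson,chung}. We prove the versions that we need.

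\subsection{Organization}
Section~\ref{sec:model} defines the framework and states the main results. Section~\ref{sec:hard} constructs the function that is hard at every input, and Section~\ref{sec:glue} assembles copies of it into a loss that resists training. Section~\ref{sec:conclusion} discusses limitations. Cited facts and all proofs are in the Appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $B(x,r)$ for a closed ball. The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_0,C_1$ are fixed and sufficiently large. The Chebyshev polynomials are defined by $\Ch_k(\cos t)=\cos kt$. Scalar functions act on vectors coordinatewise. The \emph{coverage} of a Borel probability measure $\bP$ on $\R^d$ is
\[
\cov_{\bP}(N,r):=\sup_{x_1,\dots,x_N\in\R^d}\bP\Big(\bigcup_{i=1}^N B(x_i,r)\Big).
\]

\section{Amortized Generation Framework}\label{sec:model}

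We work in the strongly concave regime, where each individual input is tractable.

\begin{assumption}\label{ass:loss}
The loss $\ell$ is continuously differentiable, $\nabla\ell(0)=0$, $\ell-\frac\rho2\|\cdot\|^2$ is concave and $\ell+\frac L2\|\cdot\|^2$ is convex. Here $\rho,L\ge0$, $\lambda>\rho$ and $\kappa:=(\lambda+L)/(\lambda-\rho)\ge2$.
\end{assumption}

The solution of \eqref{eq:P} is then
\[
T_\ell(x)=\argmax_{z\in\R^d}\Big\{\ell(z)-\frac\lambda2\|z-x\|^2\Big\}.
\]
It satisfies $T_\ell(0)=0$ and is Lipschitz with constant $\Lambda:=\lambda/(\lambda-\rho)$. An \emph{oracle call} at $z$ returns $\ell(z)$ and $\nabla\ell(z)$ exactly. Algorithm~\ref{alg:scheme} describes the schemes we consider.

\begin{algorithm}[h]
\caption{Generation Scheme with Budget $(S,M,J,q)$, where $q\le J$}\label{alg:scheme}
\begin{algorithmic}
\STATE {\bfseries Preprocessing:} inspect $\ell$ without restriction and keep a string in $\{0,1\}^S$
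\STATE {\bfseries Training:} make at most $M$ adaptive oracle calls and keep the exact transcript
\STATE {\bfseries Inference:} receive $x\sim\bP$ and make at most $J$ oracle calls in at most $q$ adaptive rounds
\STATE {\bfseries Output:} $\widehat T(x)\in\R^d$
\end{algorithmic}
\end{algorithm}

The scheme knows $\bP,\lambda,\rho,L$. Its stages share a random seed and may perform arbitrary measurable computations. The budgets are respected for every string. A sequential method has $J=q$.

\begin{example}[Learned maps]
A network whose weights occupy $S$ bits has budget $(S,0,0,0)$, however it was trained. In particular, it may have been trained by exact JKO steps. A network with exact real weights, trained with $M$ gradients of $\ell$, has budget $(0,M,0,0)$ whatever its size.
\end{example}

\begin{example}[Warm starts and learned optimizers]
Following either network by $q$ oracle calls of L-BFGS gives $J=q$. Learned preconditioners and unrolled networks with $q$ layers of gradient calls are also covered.
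\end{example}

\subsection{Complexity Guarantees}

Two contraction factors appear in the results:
\[
\omega:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \bar\omega:=1-\frac1{\sqrt\kappa},\qquad\text{which satisfy}\quad \bar\omega^2\le\omega\le\bar\omega .
\]

\begin{theorem}[Lower bound for every reference distribution]\label{thm:main}
Let $\eta\in(0,1)$ and suppose that $d\ge n_0:=\lceil C_0(J+4)^{12}/\eta^2\rceil$. Put
\[
N:=\big\lceil 2000\,\eta^{-3}\big(M+(S+1)(J+1)\big)\big\rceil,\qquad n:=\min\{d,\ n_0+\lceil\log N\rceil\}.
\]
For every probability measure $\bP$ on $\R^d$, every $r>0$ and every scheme with budget $(S,M,J,q)$, there is a $C^\infty$ loss satisfying Assumption~\ref{ass:loss} such that
\[
\Pr\Big[\|\widehat T(x)-T_\ell(x)\|\le \frac{c\,\Lambda r}{\kappa^{5/2}n^{7}}\,\omega^{q}\Big]\le \cov_{\bP}(N,r)+\eta .
\]
The probability is over $x\sim\bP$ and the seed. The loss belongs to an explicit family with $\mathcal O(Nd^2)$ real parameters.
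\end{theorem}

The hard loss is therefore only polynomially larger than the scheme that it defeats. The bound is nearly attained by the simplest use of memory. The next statement is the stored-solution warm start (cf.\ \cite{pan}) combined with the optimal method of \cite{td}.

\begin{prop}[Lookup followed by acceleration]\label{prop:upper}
Let $x_1,\dots,x_N\in B(0,R_0)$, $r>0$ and $S=N\lceil d\log_2(1+2R_0/r)\rceil$. There is a scheme with budget $(S,0,q,q)$ such that, for every loss satisfying Assumption~\ref{ass:loss},
\[
\|\widehat T(x)-T_\ell(x)\|\le 2\sqrt\kappa\,\Lambda r\,\bar\omega^{q}\qquad\text{for all }x\in\textstyle\bigcup_i B(x_i,r).
\]
\end{prop}

\begin{remark}
To reach error $\varepsilon\Lambda r$ on more than a fraction $\cov_\bP(N,r)+\eta$ of the inputs, a scheme needs
\[
q\ \ge\ \frac{\log(1/\varepsilon)}{2\log(1/\bar\omega)}-\mathcal O\big(\sqrt\kappa\log(\kappa n)\big).
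\]
On the inputs that it covers, the table needs $\log(1/\varepsilon)/\log(1/\bar\omega)+\mathcal O(\sqrt\kappa\log\kappa)$ calls. The value of training is thus governed by the coverage of $\bP$. An empirical distribution can be memorized. If $\cov_\bP(N,r)\asymp Nr^k$, as for data of intrinsic dimension $k$, a table with $N$ entries gains a factor of order $N^{-1/k}$ in accuracy.
\end{remark}

For a fully high-dimensional reference, very little is gained. Let $\mathcal E(S,M,q)$ be the infimum, over schemes with budget $(S,M,q,q)$, of
\[
\sup_\ell\ \frac{1}{\Lambda\sqrt d}\Big(\E\|\widehat T(x)-T_\ell(x)\|^2\Big)^{1/2},\qquad x\sim\mathcal N(0,I_d),
\]
where $\ell$ ranges over the losses in Assumption~\ref{ass:loss}.

\begin{corollary}[Gaussian reference]\label{cor:gauss}
If $d\ge C(q+4)^{12}$ and $S+M\le e^{d/2}$, then
\[
\frac{\omega^q}{\big(\kappa(q+2)\log(S+M+3)\big)^{C}}\ \le\ \mathcal E(S,M,q)\ \le\ \mathcal E(0,0,q)\ \le\ \sqrt\kappa\,\bar\omega^q .
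\]
Moreover, for every $d$ and every integer $k\ge1$, we have $\mathcal E(S,0,0)\le2/\sqrt k$ once $S\ge d(d+1)^k\log_2(1+2\sqrt k)$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:gauss} locates a threshold for accuracy $\varepsilon$ in high dimension. With $d^{\mathcal O(1/\varepsilon^2)}$ bits, a forward pass suffices. If instead $\kappa\log(S+M+3)=\varepsilon^{-o(1)}$, every scheme needs at least a fraction $\frac12-o(1)$ of the gradients used by the untrained accelerated method. The last assertion of the corollary also shows that some power of $\log S$ must appear in Theorem~\ref{thm:main}. By strong concavity, the lower bounds transfer to the objective gap in \eqref{eq:P}, which is at least $\frac{\lambda-\rho}2\E\|\widehat T(x)-T_\ell(x)\|^2$.
\end{remark}

\section{A Function That Is Hard at Every Input}\label{sec:hard}

Writing $f=\frac12\|\cdot\|^2-\ell/\lambda$, we have $T_\ell=(\nabla f)^{-1}$. In this section we construct a random strongly convex function on $\R^n$ whose gradient is hard to invert at any given point.

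Fix $a\in(0,1)$, and put $b=1/a$, $p=a/(1+a)$ and $\nu=a/n^2$. Consider the $1$-periodic step function equal to $b$ on $[0,p)$ and to $a$ on $[p,1)$. Its mean is one, and
\begin{equation}\label{eq:balance}
pb=1-p .
\end{equation}
Let $D$ be its convolution with a smooth probability density supported in $[-\nu,\nu]$. Let $h$ be the $1$-periodic function with $h''=D-1$ and $h(0)=0$. The function $h'$ has mean zero and oscillation at most $\int_0^1(1-D)_+\le1$. Hence $|h'|\le1$ and $|h|\le1$.

Let $G\in\R^{2n\times n}$ be uniformly distributed subject to $G^\top G=I_n$. Let $\psi$ be independent of $G$ and uniform on the torus $(\R/\mathbb Z)^{2n}$. Define
\begin{equation}\label{eq:F}
F(y):=\frac12\|y\|^2+W(y),\qquad W(y):=\sum_{i=1}^{2n}h\big((Gy+\psi)_i\big).
\end{equation}
Write $\mathbf D(\theta)$ for the diagonal matrix with entries $D(\theta_i)$. Then
\begin{equation}\label{eq:Fbounds}
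aI_n\preceq\nabla^2F(y)=G^\top\mathbf D(Gy+\psi)G\preceq bI_n,\qquad |W|\le2n,\qquad \|\nabla W\|\le\sqrt{2n}.
\end{equation}
We denote the solution and its phases by $y(x):=(\nabla F)^{-1}(x)$ and $\theta(x):=Gy(x)+\psi \pmod 1$.

\subsection{The Hessian at the Solution}

At a fixed point $y$, only a fraction of about $p$ of the $2n$ ridges in \eqref{eq:F} have the large curvature $b$. The solution is drawn toward these ridges, and the bias can be computed exactly.

\begin{lemma}[Determinantal law]\label{lem:law}
For every $x\in\R^n$, the pair $(G,\theta(x))$ has density $\det(G^\top\mathbf D(\theta)G)$ with respect to the law of $(G,\psi)$. Equivalently, it can be sampled as follows. Draw a uniform $n$-element set $\mathcal B\subset\{1,\dots,2n\}$. Given $\mathcal B$, draw $G,\theta_1,\dots,\theta_{2n}$ independently, where
\begin{itemize}
\item[\rm(i)] $G$ has density $\binom{2n}{n}\det(G_{\mathcal B})^2\le4^n$, with $G_{\mathcal B}$ the submatrix of rows in $\mathcal B$;
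\item[\rm(ii)] $\theta_i$ has density $D$ for $i\in\mathcal B$, and is uniform otherwise.
\end{itemize}
\end{lemma}

Let $\cI:=\{i:\theta_i\in(0,p)\}$, let $\Pi$ be the coordinate projection onto $\cI$, and put $A:=G^\top\Pi G$. Call $\theta$ \emph{regular} if every $\theta_i$ is at distance more than $2\nu$ from $\{0,p\}$ modulo one. For regular $\theta$, the function $F$ is exactly quadratic within distance $\nu$ of the solution, with Hessian
\[
H:=aI_n+(b-a)A .
\]
By \eqref{eq:balance} and Lemma~\ref{lem:law}, the size of $\cI$ is close to $n$. At this size the spectrum of $H$ approaches the arcsine law on all of $[a,b]$, as the next lemma quantifies.

\begin{lemma}[Spectrum]\label{lem:spec}
Let $m\ge4$ and $n\ge C_0m^{12}$. With probability at least $1-Cn^{-1/2}$, the vector $\theta(x)$ is regular and
\[
|\tr\Ch_k(2A-I_n)|\le9m^2n^{3/4}\qquad\text{for }1\le k\le2m .
\]
\end{lemma}

\subsection{Oracle Complexity without Training}

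An algorithm may query $F$ far outside the region where it is quadratic. To control such queries, we give it direct access to $G$ and $G^\top$. A \emph{matrix round} consists of a batch of products with $G$ followed by a batch of products with $G^\top$. Each batch may depend on all earlier results.

\begin{lemma}[Krylov containment]\label{lem:krylov}
Fix a coordinate projection $\Pi$. Let $G$ be a random matrix with $G^\top G=I_n$ whose law is invariant under $G\mapsto UGR$, for all orthogonal $R$ and all orthogonal $U$ commuting with $\Pi$. Put $A=G^\top\Pi G$. A randomized procedure receives an independent $\xi\sim\mathcal N(0,I_n)$, performs $q'$ matrix rounds with at most $m-1$ products of each kind in total, and outputs $v\in\R^n$.

Then, on a suitable probability space, there are an orthogonal matrix $R$ and a subspace $E$ of dimension at most $3m(q'+1)$ with the following properties. Writing $A_0=RAR^\top$ and $\xi_0=R\xi$, the vector $\xi_0$ is standard Gaussian and independent of $(A_0,E)$, and
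\[
Rv\in\spn\{\xi_0,A_0\xi_0,\dots,A_0^{q'}\xi_0\}+E .
\]
\end{lemma}

These three lemmas yield the Chebyshev rate $\omega_a:=(1-a)/(1+a)$ at every input.

\begin{prop}[Hardness at every input]\label{prop:single}
Let $q\le J$, $m=J+4$ and $n\ge C_0m^{12}$, and put $e_0:=a^3n^{-3}\omega_a^{q+3}$. For every $x\in\R^n$, the output $\hat y$ of any randomized algorithm that makes at most $J$ calls to $(F,\nabla F)$ in at most $q$ rounds satisfies
\[
\Pr\big[\|\hat y-y(x)\|<e_0\big]\le Cm^2n^{-1/2}.
\]
\end{prop}

\section{Hardness after Training}\label{sec:glue}

A single copy of $F$ can be memorized. We now combine many copies so that a new input usually meets copies that have not been examined. Let $\eta,N,n$ be as in Theorem~\ref{thm:main}, and set
\begin{equation}\label{eq:params}
m=J+4,\quad s=\kappa^{-1/2},\quad a=s\Big(1+\frac1m\Big),\quad w=\frac{C_1nm}{s},\quad \Delta=n^2w,\quad K=\lfloor d/n\rfloor .
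\end{equation}
Since $\kappa\ge2$ and $m\ge4$, we have $a<0.9$.

A \emph{layout} consists of three objects. The first is an orthogonal matrix of order $d$, whose first $K$ groups of $n$ rows define the \emph{blocks} $O_j:\R^d\to\R^n$. The second is a shift $o\in[0,\Delta)^n$, which defines the cubes $Q_\zeta=o+\Delta\zeta+[0,\Delta)^n$ for $\zeta\in\mathbb Z^n$. The third is a vector $\gamma\in[0,1)^n$, which gives the cube $Q_\zeta$ the \emph{label}
\[
l(\zeta):=\big\lfloor N\cdot(\langle\zeta,\gamma\rangle\bmod1)\big\rfloor\in\{0,\dots,N-1\}.
\]
A point of $\R^n$ has the label of its cube. The label of the origin is called \emph{null}. The \emph{core} of a cube is the set of its points at distance at least $2w$ from its boundary.

Let $\chi_\zeta:\R^n\to[0,1]$ be a smooth function supported in the interior of $Q_\zeta$ and equal to one at the points of $Q_\zeta$ at distance at least $w$ from its boundary. Taking a product of one-dimensional cutoffs gives $\|\nabla\chi_\zeta\|\le C\sqrt n/w$ and $\|\nabla^2\chi_\zeta\|\le Cn/w^2$. For each block $j$ and each non-null label $l$, let $W_{j,l}$ be an independent copy of $W$. For the null label, put $W_{j,l}=0$. Define
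\begin{equation}\label{eq:f}
f(z):=\frac12\|z\|^2+\sum_{j=1}^K\sum_{\zeta\in\mathbb Z^n}\chi_\zeta(O_jz)\,W_{j,l(\zeta)}(O_jz),\qquad T_f:=(\nabla f)^{-1}.
\end{equation}

\begin{lemma}[Curvature and locality]\label{lem:glue}
The function $f$ is smooth, $\nabla f(0)=0$, and $sI_d\preceq\nabla^2f\preceq s^{-1}I_d$. If $O_jx$ has label $l$, then $O_jT_f(x)$ depends on the random functions only through $W_{j,l}$. If moreover $O_jx$ lies in a core, then $O_jT_f(x)$ is the solution $y$ of $y+\nabla W_{j,l}(y)=O_jx$.
\end{lemma}

\begin{prop}[Hardness of a new input]\label{prop:fresh}
Let $\bP$ be a probability measure on $\R^d$, let $r=10\Delta\sqrt d$, and let $1\le N_0\le\eta^2N/256$. There is a layout with the following property. In each block, fix at most $N_0$ labels, including the null label, and fix any realizations of their functions $W_{j,l}$. Draw the remaining functions independently. Then every randomized algorithm that receives $x\sim\bP$ and makes at most $J$ calls to $(f,\nabla f)$ in at most $q$ rounds satisfies
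\[
\Pr\Big[\|\widehat T(x)-T_f(x)\|<e_0\sqrt{d/(4n)}\Big]\le\cov_\bP(N,r)+\frac\eta2 .
\]
The algorithm may depend on the layout and on everything that was fixed.
\end{prop}

Both the error and the radius in Proposition~\ref{prop:fresh} are proportional to $\sqrt d$. This is why the dimension cancels in Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conclusion}

For smooth losses in the strongly concave regime, we have determined the cost of evaluating the worst-case map after training, up to a factor of two in the leading term. The benefit of training is essentially that of a lookup table, whatever the reference distribution. Any guarantee of a larger benefit must use more about the loss than bounds on its curvature.

Several questions remain. We do not know whether the exact rate for Gaussian inputs is $\omega$, $\bar\omega$ or in between. The polynomial factors and the condition $d\gtrsim J^{12}$ have not been optimized, so the theorem makes no numerical prediction for the experiments of \cite{zzx}. Finally, our bounds concern the transport map, that is, the worst-case perturbation of a given input. They do not cover a sampler that only has to match the LFD in distribution.

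\appendix

\section{Basic Facts}

\begin{fact}[Optimal gradient method \cite{td}]\label{fact:item}
For smooth strongly convex functions with known constants and condition number $\kappa$, there is a method that starts from $z_0$, uses $q$ gradients, and returns $z_q$ with $\|z_q-z^*\|\le\sqrt\kappa\,\bar\omega^q\|z_0-z^*\|$, where $z^*$ is the minimizer.
\end{fact}

\begin{fact}[Jacobi ensemble {\cite[Section 3.3]{muirhead}}]\label{fact:jacobi}
Let $G\in\R^{2n\times n}$ be uniform subject to $G^\top G=I_n$, and let $\Pi$ be a fixed orthogonal projection of rank $n$. The unordered eigenvalues of $G^\top\Pi G$ have density on $[0,1]^n$ proportional to
$\prod_i(\mu_i(1-\mu_i))^{-1/2}\prod_{i<j}|\mu_i-\mu_j|$.
\end{fact}

\begin{fact}[Random projections {\cite[Lemma 2.2]{dg}}]\label{fact:jl}
Let $O$ consist of $n<d$ rows of a Haar orthogonal matrix of order $d$. For a unit vector $v$ and $t\in(0,1)$, we have $\Pr[\|Ov\|^2\le tn/d]\le(te^{1-t})^{n/2}$.
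\end{fact}

We also use the standard way of sampling a Haar orthogonal matrix $O$ gradually. Suppose that adaptively chosen products with $O$ and $O^\top$ have revealed $O$ on a subspace $Y$, and call $Y'=OY$ the \emph{revealed range}. By invariance of Haar measure, the restriction of $O$ to $Y^\perp$ is conditionally a uniform isometry onto $(Y')^\perp$. The new component of a product $Ov$ can therefore be generated by projecting a fresh standard Gaussian vector $g$ onto $(Y')^\perp$ and rescaling. After this product, the revealed range is contained in $Y'+\spn\{g\}$. After a product $O^\top v$, it equals $Y'+\spn\{v\}$.

\section{Proofs for Section \ref{sec:model}}

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Normalization.} Use the parameters \eqref{eq:params}, and put
\[
\sigma=\sqrt{(1-\rho/\lambda)(1+L/\lambda)}=\frac1{\Lambda s},\qquad \tau=\frac{r}{10\Delta\sqrt d}.
\]
To a function $f$ of the form \eqref{eq:f} we associate the loss
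\[
\ell(z)=\frac\lambda2\|z\|^2-\frac{\lambda\tau^2}{\sigma}f\Big(\frac{\sigma z}\tau\Big).
\]
Since $\sigma s=1-\rho/\lambda$ and $\sigma/s=1+L/\lambda$, Lemma~\ref{lem:glue} shows that $\ell$ is smooth and satisfies Assumption~\ref{ass:loss}. It is described by $\mathcal O(KNn^2+d^2)=\mathcal O(Nd^2)$ parameters. An oracle call to $\ell$ is equivalent to one to $f$, and $T_\ell(x)=(\tau/\sigma)T_f(x/\tau)$. We may thus regard the scheme as approximating $T_f$ under the law $\widetilde\bP$ of $x/\tau$. Note that
\[
t:=\cov_\bP(N,r)=\cov_{\widetilde\bP}(N,10\Delta\sqrt d).
\]
Say that the scheme \emph{succeeds} on an input if its error for $T_f$ is less than $e_0\sqrt{d/(4n)}$.

\emph{Many inputs with a fixed string.} Let $u=\lceil4(S+1)/\eta\rceil$ and $N_0=1+M+u(J+1)$. Then
\[
N_0\le\frac6\eta\big(M+(S+1)(J+1)\big)\le\frac{\eta^2N}{256}.
\]
Fix the layout given by Proposition~\ref{prop:fresh} for $\widetilde\bP$, and draw $f$ at random. Fix a value of the seed and a string $\beta\in\{0,1\}^S$. Let $\pi_\beta(f)$ be the $\widetilde\bP$-probability of success when the scheme is run with the string $\beta$.

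Run training once, and then run inference separately on $u$ independent inputs. Whenever a point $z$ is queried, reveal in each block $j$ the whole function $W_{j,l}$ attached to the label of $O_jz$. After each inference, do the same for its input. At most $N_0$ labels per block are ever revealed, counting the null label.

The revealed data determine the training transcript. By Lemma~\ref{lem:glue}, they also determine which of the completed inferences succeeded. Each label is selected using only the data revealed before it and the inputs. Hence the unrevealed functions remain conditionally independent copies of $W$. By Proposition~\ref{prop:fresh}, each inference succeeds with conditional probability at most $t+\eta/2$. Therefore
\[
\E_f\big[\pi_\beta(f)^u\big]\le(t+\eta/2)^u .
\]

\emph{The best string.} By Jensen's inequality and $2^{S/u}\le2^{\eta/4}\le1+\eta/4$,
\[
\E_f\max_\beta\pi_\beta(f)\le\Big(\sum_\beta\E_f\big[\pi_\beta(f)^u\big]\Big)^{1/u}\le2^{S/u}(t+\eta/2)\le t+\eta .
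\]
After averaging over the seed, we find one realization of $f$ on which the scheme succeeds with probability at most $t+\eta$,whatever string its preprocessing selects.

\emph{The threshold.} On $[s,a]\subset(0,0.9)$, the logarithmic derivative of $a'\mapsto\omega_{a'}$ is bounded by an absolute constant. Also $a-s\le1/m$, $q+3\le m$ and $\omega_s=\omega\ge1/6$. Hence $\omega_a^{q+3}\ge c\,\omega^q$. Using $\Delta=C_1n^3m/s$ and $m\le\sqrt n$, the threshold for success in the original units is
\[
\frac\tau\sigma\,e_0\sqrt{\frac d{4n}}=\frac{\Lambda s\,r}{20\Delta\sqrt n}\cdot\frac{a^3\omega_a^{q+3}}{n^3}\ \ge\ \frac{c\,\Lambda r\,s^5}{n^7}\,\omega^q .
\]
Decreasing $c$ gives the stated inequality. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}
Each $T_\ell(x_i)$ lies in $B(0,\Lambda R_0)$. This ball has a $\Lambda r$-net with at most $(1+2R_0/r)^d$ points. For each $i$, store a nearest net point $z_i$. If $x\in B(x_i,r)$, then $\|z_i-T_\ell(x)\|\le2\Lambda r$. Apply Fact~\ref{fact:item}, started at $z_i$, to the function $z\mapsto\frac\lambda2\|z-x\|^2-\ell(z)$. \qed

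\subsection*{Proof of Corollary \ref{cor:gauss}}
Apply Theorem~\ref{thm:main} with $J=q$, $\eta=1/8$ and $r=\sqrt d/10$. The hypotheses give $N\le e^d$. Any ball of radius $r$ has Gaussian measure at most
\[
(2\pi)^{-d/2}\operatorname{vol}B(0,r)\le(er^2/d)^{d/2}\le e^{-1.8d}.
\]
Thus $\cov_\bP(N,r)\le1/8$, and with probability at least $3/4$ the error exceeds $c\Lambda\sqrt d\,\kappa^{-5/2}n^{-7}\omega^q$. Since $n\le C((q+4)^{12}+\log(S+M+3))$, the lower bound follows. For the bound on $\mathcal E(0,0,q)$, use Fact~\ref{fact:item} with $z_0=0$, together with $\E\|T_\ell(x)\|^2\le\Lambda^2d$.

For the last assertion, expand $T_\ell$ in orthonormal Hermite polynomials, with coefficients $c_\alpha\in\R^d$. Then
\[
\sum_\alpha\|c_\alpha\|^2\le\Lambda^2d,\qquad \sum_\alpha|\alpha|\,\|c_\alpha\|^2=\E\|\nabla T_\ell(x)\|_{\mathrm F}^2\le\Lambda^2d .
\]
Discarding the degrees above $k$ causes an $L^2$ error of at most $\Lambda\sqrt{d/k}$. The remaining coefficients lie in a ball of radius $\Lambda\sqrt d$ and dimension at most $d(d+1)^k$. Store the nearest point of a $\Lambda\sqrt{d/k}$-net of this ball. Such a net needs at most $(1+2\sqrt k)^{d(d+1)^k}$ points. \qed

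\section{Proofs for Section \ref{sec:hard}}

\subsection*{Proof of Lemma \ref{lem:law}}
Fix $G$ and $x$, and define a smooth map of the torus by
\[
\Psi(\theta):=\theta-G\big(x-G^\top h'(\theta)\big).
\]
The equation $\nabla F(y)=x$ reads $y=x-G^\top h'(Gy+\psi)$, so $\Psi(\theta(x))=\psi$. Conversely, suppose that $\Psi(\theta)=\psi$. Then $y=x-G^\top h'(\theta)$ satisfies $Gy+\psi=\theta$, so it solves that equation, and $\theta=\theta(x)$. Thus $\Psi$ is a bijection with inverse $\psi\mapsto\theta(x)$. Its Jacobian is
\[
\det\big(I_{2n}+GG^\top(\mathbf D(\theta)-I_{2n})\big)=\det\big(I_n+G^\top(\mathbf D(\theta)-I_{2n})G\big)=\det\big(G^\top\mathbf D(\theta)G\big)>0 .
\]
The first claim follows by a change of variables. By the Cauchy--Binet formula,
\[
\det\big(G^\top\mathbf D(\theta)G\big)=\sum_{|\mathcal B|=n}\det(G_{\mathcal B})^2\prod_{i\in\mathcal B}D(\theta_i),\qquad \sum_{|\mathcal B|=n}\det(G_{\mathcal B})^2=1 .
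\]
Hence $\det(G_{\mathcal B})^2\le1$, and by symmetry its mean is $\binom{2n}n^{-1}$. Since $\int_0^1D=1$, the first sum is the stated mixture. \qed

\subsection*{Proof of Lemma \ref{lem:spec}}
\emph{Step 1: the phases.} By Lemma~\ref{lem:law}, each $\theta_i$ has density at most $b$. So $\theta$ fails to be regular with probability at most $2n\cdot8\nu b=16/n$.

Given $\mathcal B$, the size $|\cI|$ is a sum of $2n$ independent Bernoulli variables. Its mean is $n\int_0^pD+np$, which by \eqref{eq:balance} is within $2n\nu b=2/n$ of $n$. Its variance is at most $n/2$. By Chebyshev's inequality, $\big||\cI|-n\big|\le n^{3/4}$ except with probability $n^{-1/2}$.

\emph{Step 2: a uniform frame.} Consider the ensemble in Fact~\ref{fact:jacobi}, and substitute $2\mu_i-1=\cos t_i$. The angles have density on $[0,\pi]^n$ proportional to
\[
V(t)=\prod_{i<j}2|\cos t_i-\cos t_j|=\prod_{i<j}\big|1-e^{\mathrm i(t_i+t_j)}\big|\,\big|1-e^{\mathrm i(t_i-t_j)}\big| .
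\]
Under the uniform distribution, $\log V$ has mean zero. So $V$ has mean at least one.

For $z\in(0,1)$, we have $z|1-e^{\mathrm i\alpha}|^2\le|1-ze^{\mathrm i\alpha}|^2$ and $\log|1-ze^{\mathrm i\alpha}|=-\sum_{k\ge1}z^k\cos(k\alpha)/k$. Writing $X_k=\sum_i\cos kt_i$, we obtain
\[
\log V\le-\binom n2\log z-\sum_{k\ge1}\frac{z^k}k\Big(X_k^2-\sum_i\cos^2kt_i\Big).
\]
With $z=1-1/n$, this gives $V\le(en)^n\exp(-\sum_kz^kX_k^2/k)$. Since $z^k\ge1/4$ for $k\le n$,
\begin{equation}\label{eq:LD}
\Pr\Big[\max_{1\le k\le2m}|X_k|\ge n^{3/4}\Big]\le(en)^n\exp\Big(-\frac{n^{3/2}}{8m}\Big).
\end{equation}

\emph{Step 3: transfer.} By a fixed rule, add indices to $\cI$ or remove indices from it to obtain a set of size $n$. Let $A'$ be the analogue of $A$ for this set. Given $(\mathcal B,\theta)$, the set is fixed and $G$ has density at most $4^n$. By \eqref{eq:LD}, we have $|\tr\Ch_k(2A'-I_n)|\le n^{3/4}$ for all $1\le k\le2m$, except with probability
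\[
(4en)^n\exp\big(-n^{3/2}/(8m)\big)\le e^{-n}.
\]
The matrices $A$ and $A'$ are comparable in the semidefinite order. The total difference between their ordered eigenvalues is therefore $|\tr A-\tr A'|\le\big||\cI|-n\big|$. Finally, $\mu\mapsto\Ch_k(2\mu-1)$ is $2k^2$-Lipschitz on $[0,1]$. Together with Step 1, this gives $|\tr\Ch_k(2A-I_n)|\le(1+8m^2)n^{3/4}$. \qed

\subsection*{Proof of Lemma \ref{lem:krylov}}
Write $G=UG_0R$ with $U=U_+\oplus U_-$. Here $G_0$ has the law of $G$, the matrices $U_+,U_-,R$ are Haar orthogonal on the range of $\Pi$, the kernel of $\Pi$ and $\R^n$ respectively, and all four are independent. Then $A_0=G_0^\top\Pi G_0$, and $\xi_0=R\xi$ is standard Gaussian and independent of $G_0$.

Sample $R$, $U_+^\top$ and $U_-^\top$ gradually, beginning with the product $R\xi=\xi_0$. Denote their revealed ranges by $Y$, $Y_+$ and $Y_-$. Counting a final product $Rv$, each of the three matrices needs at most $m$ further Gaussian vectors. Draw these vectors $g_i,g_i^+,g_i^-$, for $i\le m$, in advance and independently of $(G_0,\xi_0)$. Define
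\[
E_k:=\spn\big\{A_0^jg_i,\ A_0^jG_0^\top g_i^\pm:\ i\le m,\ 0\le j\le k\big\},\qquad \mathcal K_k:=E_k+\spn\{A_0^j\xi_0:0\le j\le k\}.
\]
We claim that after $k$ rounds,
\[
Y\subset\mathcal K_k\qquad\text{and}\qquad G_0^\top Y_\pm\subset\mathcal K_k .
\]
This holds for $k=0$. Assume that it holds for $k$, and consider the two batches of the next round.

A product $Gy=UG_0Ry$ first enlarges $Y$ within the span of $Y$ and some $g_i$. Hence $Ry\in\mathcal K_k$ throughout the first batch. The product then adds $\Pi G_0Ry$ to $Y_+$ and $(I_{2n}-\Pi)G_0Ry$ to $Y_-$. Their images under $G_0^\top$ are $A_0Ry$ and $(I_n-A_0)Ry$, which lie in $\mathcal K_{k+1}$.

A product $G^\top y'=R^\top G_0^\top U^\top y'$ first enlarges $Y_\pm$ within the span of $Y_\pm$ and some $g_i^\pm$, so that $U^\top y'\in Y_++Y_-$. It then adds $G_0^\top U^\top y'\in\mathcal K_{k+1}$ to $Y$. This proves the claim.

The final product gives $Rv\in\mathcal K_{q'}$. Take $E=E_{q'}$, which is a function of $G_0$ and the vectors $g_i,g_i^\pm$. \qed

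\subsection*{Proof of Proposition \ref{prop:single}}
\emph{Step 1: reduction to a linear system.} Let $\xi\sim\mathcal N(0,I_n)$ be independent of $F$. Put
\[
\delta=a^2/n^3,\qquad x_0=x-\delta\xi,\qquad y_0=y(x_0),\qquad \theta=\theta(x_0).
\]
The law in Lemma~\ref{lem:law} does not depend on the input. Hence $(G,\theta)$ is independent of $\xi$. Let $\Pi,A,H$ correspond to this $\theta$.

If $\theta$ is regular and $\|\xi\|\le n$, then $\|\delta H^{-1}\xi\|\le\delta n/a=\nu$. The Hessian of $F$ equals $H$ on $B(y_0,\nu)$, so
\begin{equation}\label{eq:linear}
y(x)=y_0+\delta H^{-1}\xi .
\end{equation}

A procedure that knows $x,\theta,\xi$ can simulate the algorithm using matrix rounds. In two rounds it computes $y_0=x_0-G^\top h'(\theta)$ and $\psi=\theta-Gy_0$. After that, one product $Gy$ gives $F(y)$, and one product with $G^\top$ gives $\nabla F(y)=y+G^\top h'(Gy+\psi)$. Thus the procedure computes
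\[
v:=(\hat y-y_0)/\delta
\]
in $q'=q+2$ matrix rounds, with at most $J+1$ products of each kind.

\emph{Step 2: the residual.} Condition on a regular $\theta$. The conditional density of $G$ is proportional to $\det(aI_n+(b-a)G^\top\Pi G)$, so Lemma~\ref{lem:krylov} applies. Let $H_0=RHR^\top$, and let $P$ be the orthogonal projection onto $(H_0E)^\perp$. The kernel of $P$ has dimension at most $3m^2$, and $\xi_0$ is independent of $(H_0,P)$. By the lemma, there is a polynomial $\varphi$ of degree at most $q+3$, with $\varphi(0)=1$, such that
\begin{equation}\label{eq:residual}
\|Hv-\xi\|=\|H_0Rv-\xi_0\|\ge\|P\varphi(H_0)\xi_0\| .
\end{equation}
This polynomial may depend on all the randomness, so we need a bound that is uniform in $\varphi$.

\emph{Step 3: a Gram matrix.} Put $Z_k=\Ch_k(2A_0-I_n)$. Let $\Gamma$ be the Gram matrix of the vectors $PZ_k\xi_0$ for $0\le k\le q+3$. Its order is at most $m$.

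Since $\|Z_k\|\le1$, the entry $\Gamma_{kl}$ has, given $(A_0,P)$, variance at most $2n$ and mean within $3m^2$ of
\[
\tr(Z_kZ_l)=\tfrac12\big(\tr Z_{k+l}+\tr Z_{|k-l|}\big).
\]
Except with probability $2m^2n^{-1/2}$, every entry is within $n^{3/4}$ of its conditional mean. If the event of Lemma~\ref{lem:spec} also occurs, then $\Gamma$ differs entrywise from $\operatorname{diag}(n,n/2,\dots,n/2)$ by at most $13m^2n^{3/4}$. As $13m^3n^{3/4}\le n/4$, we conclude that $\Gamma\succeq\frac n4I$.

\emph{Step 4: conclusion.} Write
\[
\varphi(t)=\sum_{k=0}^{q+3}\varphi_k\Ch_k\Big(\frac{2t-a-b}{b-a}\Big),\qquad\text{so that}\qquad\varphi(H_0)=\sum_k\varphi_kZ_k .
\]
We have $|\Ch_k(-\frac{b+a}{b-a})|=\frac12(\omega_a^{k}+\omega_a^{-k})\le\omega_a^{-k}$. By the Cauchy--Schwarz inequality, $\varphi(0)=1$ implies $\sum_k\varphi_k^2\ge\omega_a^{2(q+3)}/m$. Now \eqref{eq:residual} and Step 3 give
\[
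\|Hv-\xi\|^2\ge\frac n{4m}\,\omega_a^{2(q+3)}\ge\omega_a^{2(q+3)} .
\]
By \eqref{eq:linear} and $\|H\|\le1/a$,
\[
\|\hat y-y(x)\|=\delta\|v-H^{-1}\xi\|\ge\delta a\,\omega_a^{q+3}=e_0 .
\]
The exceptional events have total probability at most $Cn^{-1/2}+2m^2n^{-1/2}+\Pr[\|\xi\|>n]\le Cm^2n^{-1/2}$. \qed

\section{Proofs for Section \ref{sec:glue}}

\subsection*{Proof of Lemma \ref{lem:glue}}
The sum in \eqref{eq:f} is locally finite and vanishes near the origin. This gives smoothness and $\nabla f(0)=0$. The blocks are mutually orthogonal, so both the Hessian and the equation $\nabla f(z)=x$ split over them. On the remaining directions, $f$ is $\frac12\|\cdot\|^2$.

Fix a block and a cube $Q$, with cutoff $\chi$ and function $W$, and put $f_Q=\frac12\|\cdot\|^2+\chi W$ on $\R^n$. Then
\[
\nabla^2f_Q=\big[(1-\chi)I_n+\chi(I_n+\nabla^2W)\big]+\big[\nabla\chi\nabla W^\top+\nabla W\nabla\chi^\top+W\nabla^2\chi\big].
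\]
By \eqref{eq:Fbounds}, the first bracket has spectrum in $[a,1/a]$. The second has norm at most $Cn/w+Cn^2/w^2$, which is at most $s/m$ when $C_1$ is large. Since $a-s/m=s$ and $1/a+s/m\le1/s$, the curvature bounds follow.

Now let $O_jx\in Q$, and let $y$ solve $\nabla f_Q(y)=O_jx$. The map $\nabla f_Q$ is the identity outside $Q$, so $y\in Q$. The other cutoffs vanish near $Q$. Hence $y=O_jT_f(x)$, which proves locality.

Finally, suppose that $O_jx$ lies in the core. The solution of $y+\nabla W(y)=O_jx$ is within distance $\sqrt{2n}<w$ of $O_jx$. So $\chi=1$ near this solution, and it also solves $\nabla f_Q(y)=O_jx$. \qed

\subsection*{Proof of Proposition \ref{prop:fresh}}
\emph{Step 1: removing the concentrated part of $\bP$.} Select balls of radius $r$ one at a time, for as long as some ball contains uncovered mass greater than $1/N$. Fewer than $N$ balls are selected. Their union $\mathcal Z$ satisfies $\bP(\mathcal Z)\le\cov_\bP(N,r)$. Let $\bP'$ be the restriction of $\bP$ to the complement of $\mathcal Z$, without renormalization. Every ball of radius $r$ has $\bP'$-mass at most $1/N$.

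\emph{Step 2: choosing the layout.} Draw the three parts of the layout independently and uniformly. Define
\[
\alpha_j:=\sum_l\bP'\{x:O_jx\text{ has label }l\}^2,\qquad \beta_j:=\bP\{x:O_jx\text{ lies in no core}\}.
\]
Averaging over the shift gives $\E\beta_j\le4nw/\Delta=4/n$.

The number $\alpha_j$ is the $\bP'\otimes\bP'$-mass of the pairs $(x,x')$ whose projections have the same label. Pairs with $\|x-x'\|\le r$ contribute at most $1/N$. Consider a pair with $\|x-x'\|>r=10\Delta\sqrt d$.

If its projections lie in the same cube, then $\|O_j(x-x')\|^2\le\Delta^2n\le\frac n{100d}\|x-x'\|^2$. This is impossible when $n=d$. When $n<d$, we have $n\ge\log N$, and Fact~\ref{fact:jl} bounds the probability by $e^{-n}\le1/N$.

If the projections lie in distinct cubes $Q_\zeta$ and $Q_{\zeta'}$, then $\langle\zeta-\zeta',\gamma\rangle$ is uniform modulo one. The labels then agree with probability at most $2/N$.

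Therefore $\E\alpha_j\le4/N$, and we can fix a layout such that
\begin{equation}\label{eq:layout}
\frac1K\sum_{j=1}^K\big(\sqrt{N_0\alpha_j}+\beta_j\big)\le2\sqrt{\frac{N_0}N}+\frac4n\le\frac\eta8+\frac4n .
\end{equation}

\emph{Step 3: one block.} Call block $j$ \emph{accurate} if $\|O_j(\widehat T(x)-T_f(x))\|<e_0$. By the Cauchy--Schwarz inequality, the inputs whose label in block $j$ is among the fixed ones have $\bP'$-mass at most $\sqrt{N_0\alpha_j}$. This holds for every choice of the fixed labels.

Suppose that $O_jx$ lies in a core and that its label $l$ is not fixed. Condition on $x$ and on all the functions other than $W_{j,l}$. Each call to $(f,\nabla f)$ can then be answered with at most one call to $(F,\nabla F)$, where $F=\frac12\|\cdot\|^2+W_{j,l}$. By Lemma~\ref{lem:glue}, $O_jT_f(x)=(\nabla F)^{-1}(O_jx)$. By Proposition~\ref{prop:single}, the block is accurate with probability at most $Cm^2n^{-1/2}$.

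\emph{Step 4: all blocks.} Let $Y$ be the fraction of accurate blocks. By Step 3, \eqref{eq:layout} and $n\ge C_0m^{12}/\eta^2$,
\[
\E\big[Y\,\mathbf 1\{x\notin\mathcal Z\}\big]\le\frac\eta8+\frac4n+\frac{Cm^2}{\sqrt n}\le\frac\eta4 .
\]
If $Y\le1/2$, then $\|\widehat T(x)-T_f(x)\|^2\ge Ke_0^2/2\ge e_0^2d/(4n)$. By Markov's inequality, the probability in the proposition is therefore at most
\[
\bP(\mathcal Z)+\Pr\big[Y>\tfrac12,\ x\notin\mathcal Z\big]\le\cov_\bP(N,r)+\frac\eta2 .
\]
This proves the proposition. \qed

\end{document}
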